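# Optimal Unbiased Policy Evaluation over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy evaluation method consists of a rule for collecting data and a rule for turning the data into an estimate. The doubly optimal method of Liu, Chen and Zhang minimizes variance over both rules subject to unbiasedness, but only within importance sampling. We remove this restriction and solve the problem to first order in the horizon $T$, for every finite communicating MDP and every aperiodic stationary target policy. The least variance of an exactly unbiased method is $(V^*+o(1))T$ per episode, where $V^*$ is the Cramér–Rao bound of the best experimental design. A single episode attains it, without importance sampling ratios.

The doubly optimal method can be far from this optimum. For ergodic policies, its behavior policy removes only $O(\log T)$ from a variance of order $T$, while the optimum can be smaller by an arbitrarily large factor. In one four-state MDP the optimum is $\Theta(T)$, yet every Markov behavior policy, combined with any unbiased estimator, has variance $\Omega(T^2/\log T)$. Finally, we show that offline data are unnecessary for ergodic policies with full support, and that they cannot be dispensed with in general.

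## 1 Introduction

Before a policy is deployed, its performance is usually measured by running episodes in the environment. Episodes are expensive, so the estimate should have low variance. It should also be unbiased in every environment, including those where the available model is wrong or the policy gets trapped. On-policy Monte Carlo has the second property and often lacks the first.

Liu et al. (2025) address this by minimizing variance jointly over a behavior policy and a baseline, subject to unbiasedness. They obtain a closed-form solution and show that its savings accumulate over the horizon. However, their estimator is fixed in advance to be per-decision importance sampling. The underlying question therefore remains: *how small can the variance of an unbiased evaluation be, over all ways of collecting and processing data?*

Long horizons make this question hard. A good design visits informative transitions more often than the target policy does, at every stage of the episode. Importance sampling ratios then have exponentially growing variance. Model-based estimators avoid the ratios but are biased. Their bias is difficult to remove, because the total reward is a polynomial of degree $T-1$ in the transition probabilities, and an episode contains only $T-1$ transitions.

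We show that exact unbiasedness nevertheless costs nothing at first order. We make three contributions.

1. We construct an estimator that is **exactly unbiased in every MDP** and **asymptotically optimal among all unbiased methods**, including those that adapt within and across episodes (Lemma 1, Theorem 4). We also bound its variance at finite horizons (Theorem 2).
2. We quantify the gap to existing methods. We find the long-horizon variance of the doubly optimal method up to an additive constant (Theorem 5). We also prove a separation of order $T/\log T$ from every method with a Markov behavior policy (Theorem 6).
3. We examine the role of offline data. For ergodic policies with full support, the optimum is attained without them (Theorem 7). For general policies, no method attains it without prior information (Theorem 8).

## 2 Related Work

One line of work designs behavior policies for unbiased evaluation. Hanna et al. (2017) search for such a policy by gradient descent. Liu and Zhang (2024) derive it in closed form for per-decision importance sampling. Liu et al. (2025) optimize it together with the baseline of the doubly robust estimator (Jiang and Li, 2016), and Chen et al. (2026) study how to learn it robustly. All of them act with a Markov policy within each episode. *We optimize over all behavior and all estimators, and prove that Markov behavior can lose a factor of order $T/\log T$.* It is classical that importance sampling degrades along long Markov trajectories (Glynn, 1994; Andradóttir et al., 1995). *Theorem 5 measures this effect for the doubly optimal method.*

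A second line gives up exact unbiasedness in exchange for efficiency. Marginalized and model-based estimators attain Cramér–Rao bounds for a given behavior policy (Yin and Wang, 2020; Kallus and Uehara, 2022). Mukherjee et al. (2022) and Li et al. (2023) also optimize data collection. The closest work is Glynn et al. (2020), who compare the steady-state rewards of two irreducible chains from one run. They characterize the best design for the maximum likelihood estimator by a convex program. Our program (3) is theirs, adapted to one target policy and to reducible chains. Their estimator is consistent, but not unbiased. *We attain the value of this program with no bias at any horizon.*

Our construction draws on several known ideas. Mandel et al. (2016) evaluate policies by replaying queues of logged transitions. Calvin and Nakayama (1998) and Grünewälder and Obermayer (2011) reduce variance by averaging over rearrangements of on-policy data. Lemma 2 is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951); see also Zaman (1984) and Diaconis and Fulton (1991). Removing bias with a rarely computed correction follows Rhee and Glynn (2015). Our analysis uses U-statistics (Hoeffding, 1948), and Lemma 4 is a bound of the type introduced by Bhattacharyya (1946). *The new ingredients are a way to steer an episode off-policy that keeps replay exactly unbiased, and a correction that fits inside one episode and has variance $o(T)$.*

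## 3 Background

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, a transition function $p$, a reward function $r:\mathcal S\times\mathcal A\to[0,1]$, and a given initial state $s_0$. We write $x=(s,a)$ for a state-action pair, and $\mathbb V_x$ for variance under $p(\cdot|x)$. An episode reveals the pairs $X_t=(S_t,A_t)$ and the rewards $r(X_t)$ for $0\le t<T$. For a stationary target policy $\pi$, the goal is to estimate
$$J\doteq\mathbb E_\pi[G],\qquad G\doteq\sum_{t<T}r(X_t).$$

A *method* runs $n$ episodes and outputs a number $F$. Its actions and its output may be any randomized functions of everything it has observed. It is *unbiased* if $\mathbb E[F]=J$ for every $(p,r)$ on $\mathcal S\times\mathcal A$. For a given MDP, we study
$$\mathrm{Opt}(n,T)\doteq\inf\{\mathbb V(F):\text{the method is unbiased}\}.\tag{1}$$
As in Liu et al. (2025), the method may be tuned to the given MDP. It must stay unbiased if the tuning is wrong.

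Let $P$ be the transition matrix of $X_t$ under $\pi$, on the pairs with $\pi(a|s)>0$. Our variance bounds use the following assumption. Unbiasedness does not.

**Assumption 1.** Every state can be reached from every other under some policy, and $P^t$ converges as $t\to\infty$.

Thus $\pi$ may have transient states and several recurrent classes. We call $\pi$ *ergodic* if $P$ is also irreducible. Define
$$f_t(s)\doteq\mathbb E_\pi[r(X_t)\mid S_0=s],\qquad d_t(x)\doteq\Pr\nolimits_\pi(X_t=x).$$
These converge geometrically to limits $f_\infty$ and $d_\pi$. Put
$$g\doteq f_\infty(s_0),\qquad h\doteq\sum_{t\ge0}(f_t-f_\infty),\qquad \nu(x)\doteq\mathbb V_x(h),\qquad c\doteq\sum_xd_\pi(x)\nu(x).$$

We will compare with two variances computed by Liu et al. (2025). Let $\nu_k(x)\doteq\mathbb V_x(\sum_{t<k}f_t)$, let $B_0=D_0=0$, and define
$$B_k(s)\doteq\sum_a\pi(a|s)(\nu_k+pB_{k-1})(s,a),\qquad D_k(s)\doteq\Big(\sum_a\pi(a|s)\sqrt{(\nu_k+pD_{k-1})(s,a)}\Big)^2.\tag{2}$$
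Then $B_{T-1}(s_0)$ is the variance of the on-policy doubly robust estimator with the exact baseline. The variance of the doubly optimal method is $D_{T-1}(s_0)$.

## 4 Variance Reduction beyond Importance Sampling

We first identify the answer to (1). The influence of a transition from $x$ on the long-run reward is described by
$$\psi_x\doteq\begin{cases}d_\pi(x)\,h&\text{if }d_\pi(x)>0,\\ \big(\sum_td_t(x)\big)f_\infty&\text{otherwise,}\end{cases}\qquad\qquad\omega(x)\doteq\mathbb V_x(\psi_x).$$
The feasible long-run visit frequencies form the set $\mathcal D$ of distributions $m$ on pairs with $\sum_am(s,a)=\sum_xm(x)p(s|x)$ for all $s$. With the convention $0/0=0$, define
$$V(m)\doteq\sum_x\frac{\omega(x)}{m(x)},\qquad V^*\doteq\min_{m\in\mathcal D}V(m).\tag{3}$$

**Theorem 1 (Lower bound).** *Under Assumption 1, for any $n=n(T)$, we have $\mathrm{Opt}(n,T)\ge(V^*-o(1))T/n$.*

Appendix A.1 gives the proof, which is a Cramér–Rao argument. The main task is to attain this bound. For a lag $L\ll T$, we split the target as
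$$J=Tf_L(s_0)+\big(J-Tf_L(s_0)\big).$$
The first term has low degree in $p$ and carries almost all of the sensitivity. We estimate it from an episode steered toward informative transitions. The second term has full degree but little sensitivity. We estimate it from a rare on-policy episode, called an *audit*.

---

**Algorithm 1: Audited Replay**

**Input:** a stationary policy $\mu$ with $\mu(a|s)>0$ everywhere, a scalar baseline $b\in[0,1]$, a lag $1\le L\le T-2$, and a probability $\eta\in(0,\frac12]$.

**With probability $1-\eta$, run a steered episode.**

1. Draw $A_0,\dots,A_L$ from $\pi$. Give each pair $x$ the *debt* $\Delta(x)=\#\{t\le L:X_t=x\}$.
2. At each later step, draw $a\sim\mu(\cdot|S_t)$. While $\Delta(S_t,a)>0$, reduce this debt by one and redraw $a$. Then execute $a$.
3. For each pair $x$, list in order the $N(x)$ successor states observed after $x$.
4. If $N(x)\le L+1$ for some $x$, set $\hat Y=r(X_L)$. Otherwise, drop the last entry of each list and shuffle the rest uniformly. Simulate $\pi$ from $s_0$, taking each successor from the next unread entry of the relevant list. Let $\hat Y$ be the expected simulated reward at time $L$.
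5. Output $F=Tb+T(\hat Y-b)/(1-\eta)$.

**With probability $\eta$, run an audit.**

1. Follow $\pi$ throughout and record the return $G$.
2. For each pair, list in order the successor *pairs* observed after it. Shuffle each list uniformly, keeping its last entry in place. Walk from $X_0$ by reading the lists. Let $\hat Y$ be the expected reward of this walk at time $L$.
3. Output $F=Tb+(G-T\hat Y)/\eta$.

---

The expectations defining $\hat Y$ are over the shuffles and simulated actions only. They may be replaced by averages of $T^2$ independent simulations. This preserves the mean and adds at most $1/\eta$ to the variance, so the method runs in polynomial time.

The test in step 4 depends on the data, and such tests normally create bias. The debts and the special treatment of last entries prevent this. Together they make the outcome of the test invariant under the rearrangements that the replay averages over.

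**Lemma 1 (Unbiasedness).** *For every MDP and every input, Algorithm 1 satisfies $\mathbb E[F]=J$.*

Appendix A.2 gives the proof. We turn to the variance. Under Assumption 1, the chain of pairs under $\mu$ is irreducible. It is aperiodic because it contains a recurrent class of $P$. Let $d_\mu$ be its stationary law. The *mixing time* of a chain is the first time at which it is within $1/8$ of stationarity in total variation, from every start.

**Theorem 2 (Finite horizon).** *There are universal constants $C_0,C$ with the following property. Let $\pi$ be ergodic. Let $\tau$ bound the mixing times of the pair chains of $\pi$ and $\mu$, let $d_{\min}$ be the smallest positive entry of $d_\pi$ and $d_\mu$, and let $W\doteq\sum_xd_\pi(x)^2/d_\mu(x)$. If*
$$L\ge C_0\tau\log T\qquad\text{and}\qquad\varepsilon\doteq L/\sqrt{Td_{\min}}\le1/C_0,$$
*then*
$$\mathbb V(F)\le TV(d_\mu)+C\tau^2T\Big(W(\varepsilon+\eta)+\frac\varepsilon\eta\Big)+4\eta T^2(b-g)^2.$$

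Appendix A.3 gives the proof. Suppose that $\tau$ and $W$ are bounded, and take the smallest admissible $L$ and $\eta=\sqrt\varepsilon$. Then the middle term is $o(T)$ once $Td_{\min}\gg\log^2T$. So when visits are spread evenly, the horizon needs to be only nearly linear in the number of pairs.

**Theorem 3 (General policies).** *Under Assumption 1, fix $\mu$ and take $L=\lceil T^{1/8}\rceil$, $\eta=T^{-1/4}$ and $b=g+o(T^{-3/8})$. Then $\mathbb V(F)\le(V(d_\mu)+o(1))T$.*

Appendix A.4 gives the proof. We can now solve (1).

**Theorem 4 (Optimality).** *Under Assumption 1, for any $n=n(T)\ge1$,*
$$\mathrm{Opt}(n,T)=(V^*+o(1))\,\frac Tn\qquad\text{as }T\to\infty.$$

*Proof.* Let $m^*$ attain (3), and let $m^0$ be the stationary law of the uniformly random policy. For $\zeta\in(0,1)$, the distribution $m=(1-\zeta)m^*+\zeta m^0$ is positive and lies in $\mathcal D$. Hence the policy $\mu(a|s)\propto m(s,a)$ has $d_\mu=m$, and $V(d_\mu)\le V^*/(1-\zeta)$.

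Average $n$ independent runs of Algorithm 1 with this $\mu$ and $b=g$. Apply Lemma 1 and Theorem 3, and then let $\zeta\to0$. Theorem 1 gives the matching lower bound. ∎

## 5 Variance Comparison

The doubly optimal method dominates on-policy Monte Carlo, the on-policy doubly robust estimator, and the method of Liu and Zhang (2024). So we compare with it first. For ergodic $\pi$ with $c>0$, regard the noise $\nu$ as a reward and define
$$h^\nu(s)\doteq\sum_{t\ge0}\big(\mathbb E_\pi[\nu(X_t)|S_0=s]-c\big),\qquad q^\nu\doteq\nu+ph^\nu,\qquad\kappa\doteq\frac1{4c}\sum_sd_\pi(s)\,\mathbb V_{a\sim\pi(\cdot|s)}\big(q^\nu(s,a)\big).$$

**Theorem 5.** *If $\pi$ is ergodic and $c>0$, then*
$$B_{T-1}(s_0)=cT+O(1),\qquad D_{T-1}(s_0)=cT-\kappa\log T+O(1).$$
*Moreover, $\kappa>0$ implies $V^*<c$.*

Appendix A.5 gives the proof. The savings of the doubly optimal behavior policy do accumulate, but they are a vanishing fraction of the variance. Whenever they are unbounded, Algorithm 1 saves an amount linear in $T$.

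The ratio $c/V^*$ has no upper bound, even with two states. Take $\mathcal S=\{0,1\}$ and $r(s,a)=s$. Let one action lead to state $0$. Let the other lead to a uniformly random state, and let $\pi$ choose it with probability $\alpha$. Then $c=\alpha/4$. Always choosing the second action shows that $V^*\le\alpha^2/2$.

For policies that are not ergodic, the gap can grow with the horizon. For $\alpha\in(0,1)$, let $\mathcal M_\alpha$ have states $\{s_0,\bot,0,1\}$, with reward $1$ in state $1$ and reward $0$ elsewhere. There are two actions.

- The action *back* always leads to $s_0$.
- The action *go* leads from $s_0$ to $0$ with probability $\alpha$, and otherwise to $\bot$. From $\bot$ it leads to $\bot$. From $0$ or $1$ it leads to a uniformly random state in $\{0,1\}$.

The target policy always chooses *go*. Assumption 1 holds, and $0<V^*<\infty$. Since $\pi$ is deterministic, the doubly optimal variance equals $\mathbb V_\pi(G)\sim\alpha(1-\alpha)T^2/4$. No change of estimator can bring a Markov behavior policy close to the optimum.

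**Theorem 6.** *In $\mathcal M_\alpha$, we have $\mathrm{Opt}(1,T)=\Theta(T)$. However, every unbiased one-episode method that draws its actions from a Markov policy $\mu_t(a|s)$ has variance $\Omega(T^2/\log T)$.*

Appendix A.6 gives the proof. It also shows that audits are unavoidable. In $\mathcal M_\alpha$, an unbiased one-episode method with variance $O(T)$ must follow $\pi$ through all $T-1$ transitions with probability $\Omega(1/T)$.

## 6 Learning the Behavior Policy and the Baseline

Algorithm 1 depends on the environment only through $\mu$ and the scalar $b$. Both can be computed from a model fitted to offline tuples, by solving (3) and evaluating $g$. Lemma 1 holds conditionally on those tuples, so a poor model never causes bias. Theorem 2 bounds its effect on the variance.

For ergodic policies, the episode itself can supply both inputs.

**Theorem 7.** *Suppose that $\pi(a|s)>0$ for all $s,a$. There is an unbiased one-episode method, depending only on $\pi$ and $T$, whose variance is $(V^*+o(1))T$ in every MDP in which $\pi$ is ergodic.*

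Appendix A.7 gives the proof. Such a guarantee is impossible for general policies.

**Theorem 8.** *Let $\alpha\ne\alpha'$. No sequence of unbiased one-episode methods has variance $(1+o(1))\,\mathrm{Opt}(1,T)$ in both $\mathcal M_\alpha$ and $\mathcal M_{\alpha'}$.*

Appendix A.8 gives the proof. The obstacle is that an audit observes the decisive first transition only once. To be accurate during an audit, the method must know $g$ approximately in advance.

## 7 Conclusion

We have determined the least variance of unbiased policy evaluation over long horizons. It equals the Cramér–Rao bound of the best design, and one episode of audited replay attains it. Optimal importance sampling can miss it by an arbitrarily large constant factor for ergodic policies, and by a factor of order $T$ otherwise.

The results are limited to stationary target policies, and the horizon must be long enough to visit every pair many times. They are also purely theoretical, and the constants have not been optimized. Time-varying target policies and the second-order term of $\mathrm{Opt}(n,T)$ remain open.

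## A Proofs

The letter $C$ denotes universal constants. Constants in $O(\cdot)$, and the rate $\lambda\in(0,1)$, may depend on the MDP and on quantities held fixed as $T\to\infty$.

### A.1 Proof of Theorem 1

Let $\psi_{t,x}\doteq\sum_{i<t}d_i(x)f_{t-1-i}$. We claim that
$$\mathbb V_x(\psi_{t,x}-\psi_x)=O(\lambda^t).\tag{4}$$
If $d_\pi(x)=0$, then $d_i(x)$ decays geometrically, so $\psi_{t,x}\to\psi_x$ geometrically. If $d_\pi(x)>0$, then $x$ is recurrent, so $f_\infty$ is constant on the successors of $x$. On those successors, $\psi_{t,x}$ therefore differs by a constant from $\sum_{i<t}d_i(x)(f_{t-1-i}-f_\infty)$. This sum converges geometrically to $d_\pi(x)h$, which proves (4).

Let $\bar\psi_x$ be $\psi_x$ centered under $p(\cdot|x)$. Fix real weights $a_x$ and perturb the transitions to $p(s'|x)(1+\theta a_x\bar\psi_x(s'))$. The score at $\theta=0$ is the martingale
$$\Sigma_a\doteq\sum a_{X_t}\bar\psi_{X_t}(S_{t+1}),$$
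where the sum is over all observed transitions. There are finitely many trajectories, so we may differentiate the identity $\mathbb E[F]=J$ in $\theta$. By (4),
$$\mathbb E[(F-J)\Sigma_a]=\sum_{t<T}\sum_xa_x\,\mathrm{Cov}_x(\psi_{t,x},\psi_x)=T\sum_xa_x\omega(x)+O(1).$$

Let $m_T(x)$ be the expected fraction of the $n(T-1)$ transitions that start from $x$. Then $\mathbb E[\Sigma_a^2]=n(T-1)\sum_xa_x^2\omega(x)m_T(x)$. In each episode, the numbers of arrivals at and departures from a state differ by at most one. Hence every limit point $m$ of $m_T$ lies in $\mathcal D$. Along a subsequence with $m_T\to m$,
$$0\le\frac nT\,\mathbb E\Big[\Big(F-J-\frac{\Sigma_a}n\Big)^2\Big]=\frac nT\,\mathbb V(F)-\sum_x\omega(x)\big(2a_x-a_x^2m(x)\big)+o(1).\tag{5}$$
The supremum of the last sum over $a$ is $V(m)\ge V^*$. Every subsequence has a further subsequence of this kind, so the theorem follows. ∎

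### A.2 Proof of Lemma 1

Give each vertex of a finite set a *deck*, which is an infinite sequence of cards that each name a vertex. A *deck walk* repeatedly removes the top card at its current vertex and moves to the vertex named on it.

**Lemma 2.** *Suppose that a deck walk from $v_0$ uses $N_v$ cards at each vertex $v$ and ends at $w$. Permute the first $N_v-1$ cards of every deck that was used. Then the new walk of the same length also uses $N_v$ cards at each $v$ and ends at $w$.*

*Proof.* Regard the originally used cards as directed edges. Counting the start as an arrival, vertex $v$ has $N_v+\mathbf 1\{v=w\}$ arrivals. Run the new walk until it needs a card outside this edge set. It has then arrived at its current vertex $v$ exactly $N_v+1$ times, so $v=w$. Hence the leftover edges have equal in-degree and out-degree at every vertex, and none of them leaves $w$.

Suppose that some vertex has a leftover card. Among such vertices, choose $v$ with the latest final departure in the original walk. Card number $N_v$ at $v$ was not moved, and it is left over. It points to a vertex $v'$, which by balance also has a leftover card. Thus $v'\neq w$, so the original walk departed from $v'$ after its final departure from $v$. This contradicts the choice of $v$. ∎

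Suppose now that some decks are fixed, and that the others are independent with i.i.d. cards. Let $\mathcal G$ record the start, the fixed decks and the counts $N_v$. For each random deck, let it also record the last used card and the multiset of the other used cards. All orderings of these multisets are equally likely, and by Lemma 2 they all give the same value of $\mathcal G$. Therefore:

> **(S)** Given $\mathcal G$, the first $N_v-1$ cards of the random decks are in independent, uniformly random orders.

We show that $\mathbb E[\hat Y]=f_L(s_0)$ in both branches of Algorithm 1. Write $Y\doteq r(X_L)$. Both branches follow $\pi$ up to time $L$, so $\mathbb E[Y]=f_L(s_0)$.

*Audit.* The episode is a deck walk of $T-1$ steps on pairs, with cards drawn from $P$. By (S), $\hat Y=\mathbb E[Y|\mathcal G]$, which has the required mean. By Lemma 2, the shuffled walk visits the same multiset of pairs as the episode. So its rewards are known, and $G$ is $\mathcal G$-measurable.

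*Steered episode.* Take both states and pairs as vertices. State $s$ has a deck of actions drawn from $\mu(\cdot|s)$, which supplies the draws in step 2. Pair $x$ has a deck of successors drawn from $p(\cdot|x)$. The actions in step 1 use separate, independent randomness.

Call the walk of $2(T-1)$ steps from $s_0$ on these decks the *reference walk*. It is an ordinary trajectory of $\mu$. Let $\mathcal G$ be its record, with the state decks treated as fixed.

The actual episode is a deck walk with the same pair decks and modified state decks. At $s$, the first $\Delta(s,a)$ copies of each action $a$ are moved to the top, in the order in which step 1 used them. Here $\Delta(s,a)\le L+1$ is the initial debt.

Let $k_s$ be the original position of the deepest moved card, with $k_s=0$ if no card is moved. The two decks at $s$ differ by a permutation of their first $k_s$ cards. If $k_s>0$, these cards contain at most $L+1$ copies of the action on the deepest moved card.

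Suppose that one of the two walks has $N(x)\ge L+2$ for all pairs $x$. Then it uses more than $k_s$ cards at every state $s$. By Lemma 2, the other walk has the same counts. So the event
$$\mathcal C\doteq\{N(x)\ge L+2\text{ for all }x\}$$
is the same for both walks, and on $\mathcal C$ they produce the same lists. In particular, $\mathcal C\in\mathcal G$.

The variable $Y$ depends only on the first $L$ cards of each pair deck and on the randomness of step 1. By (S), $\hat Y=\mathbb E[Y|\mathcal G]$ on $\mathcal C$. Off $\mathcal C$, we have $\hat Y=Y$. Hence $\mathbb E[\hat Y]=\mathbb E[Y]$.

Combining the two branches gives
$$\mathbb E[F]=Tb+T\big(f_L(s_0)-b\big)+\big(J-Tf_L(s_0)\big)=J.\qquad∎$$

### A.3 Proof of Theorem 2

We first analyze replay from decks of fixed size. Represent the $k$-th card at pair $x$ by the law $\xi_{x,k}$ of the next pair, written as a row vector. In an audit, this is a point mass. In a steered episode, it is the law of $(s',a')$ with $a'\sim\pi(\cdot|s')$, where $s'$ is the state on the card. In both cases its mean is the row $P_x$ of $P$.

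Given the decks and an initial law $d_0$, the expected reward at time $L$ is
$$\bar Y=\sum_{x_0,\dots,x_L}d_0(x_0)\prod_{i=1}^L\xi_{x_{i-1},k_i}(x_i)\;r(x_L),$$
where $k_i$ counts the occurrences of $x_{i-1}$ among $x_0,\dots,x_{i-1}$. For an audit, we condition on $X_0$ and take $d_0$ to be the point mass there. In either case, write $d_i=d_0P^i$.

Fix integers $M_x\ge L$. Let $U$ be the average of $\bar Y$ over all permutations of the first $M_x$ cards of each deck. Put $K_x\doteq\lfloor M_x/L\rfloor$ and $K\doteq\min_xK_x$.

**Lemma 3.** *We have*
$$U=d_Lr+\sum_x\frac1{M_x}\sum_{k\le M_x}(\xi_{x,k}-P_x)\sum_{i<L}d_i(x)P^{L-1-i}r+R,\tag{6}$$
*where $\mathbb E[R^2]\le2L^2/K^2$. Suppose in addition that $P$ is ergodic with mixing time at most $\tau$, and that $K/\tau$ exceeds a suitable universal constant. Then*
$$\mathbb E[R^2]\le\frac{C\tau^2(w+\gamma^L)}K,\qquad\text{where }w\doteq\sum_x\frac{d_\pi(x)^2}{K_x},\quad\gamma\doteq4^{-1/\tau}.$$

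*Proof.* Form $L$ disjoint groups of $K_x$ cards among the first $M_x$ cards at $x$. Let row $x$ of $\hat P_i$ be the average of group $i$, and put $\hat d_i\doteq d_0\hat P_1\cdots\hat P_i$.

For each path $x_0,\dots,x_L$, the corresponding term of $\hat d_Lr$ is an average of products of distinct cards. The corresponding term of $\bar Y$ is one product of distinct cards. Averaging over permutations erases the choice of cards. Hence $U$ is also the permutation average of $\hat d_Lr$.

By telescoping,
$$\hat d_Lr=d_Lr+\sum_{i=1}^Ld_{i-1}(\hat P_i-P)P^{L-i}r+\sum_{i=1}^L(\hat d_{i-1}-d_{i-1})(\hat P_i-P)P^{L-i}r.$$
The first sum averages to the linear term in (6). So $R$ is the permutation average of the second sum, and averaging cannot increase the second moment.

Let $\beta_l\le1$ be the largest total variation distance between two rows of $P^l$. Then
$$|(\xi_{x,k}-P_x)P^lr|\le\beta_l,\qquad\|(\xi_{x,k}-P_x)P^l\|_2^2\le2\beta_l^2.$$
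Put $e_i\doteq\mathbb E\|\hat d_i-d_i\|_2^2$. The terms of the second sum are martingale differences. So are the terms of $\hat d_i-d_i=\sum_{j<i}\hat d_j(\hat P_{j+1}-P)P^{i-1-j}$. The rows of each $\hat P_i$ are independent. Therefore
$$\mathbb E[R^2]\le\frac1K\sum_{i<L}\beta_{L-1-i}^2\,e_i,\qquad e_i\le2\sum_{j<i}\beta_{i-1-j}^2\sum_x\frac{\mathbb E[\hat d_j(x)^2]}{K_x}.\tag{7}$$
Since $\hat d_j$ is a probability vector, $e_i\le2L/K$. This gives the first bound.

In the ergodic case, $\beta_\tau\le1/4$ and $\beta$ is submultiplicative, so $\beta_l\le4\gamma^l$. Moreover,
$$\sum_x\frac{\mathbb E[\hat d_j(x)^2]}{K_x}\le2w+\frac{4\beta_j^2+e_j}K.$$
Let $\mathcal E\doteq\sum_{i<L}\gamma^{L-1-i}e_i$. Insert the second bound of (7) and exchange the order of summation. Since $\sum_{i>j}\gamma^{L-1-i}\gamma^{2(i-1-j)}\le C\tau\gamma^{L-1-j}$, we obtain
$$\mathcal E\le C\tau^2(w+\gamma^L)+C\tau\mathcal E/K.$$
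When $K/\tau$ is large, the last term can be absorbed into the left side. Finally, (7) gives $\mathbb E[R^2]\le16\mathcal E/K$. ∎

We also need the Chernoff bound of Chung et al. (2012). Consider an ergodic chain with stationary law $d$, mixing time at most $\tau$, and any initial law. For $\varepsilon\in[0,1]$, the number $N$ of visits to $x$ in $t$ steps satisfies
$$\Pr\big(N\le(1-\varepsilon)t\,d(x)\big)\le C(\min d)^{-1/2}\exp\big(-\varepsilon^2t\,d(x)/(72\tau)\big).\tag{8}$$

**Reduction to decks of fixed size.** Let $d=d_\mu$ for the steered episode and $d=d_\pi$ for the audit. On the support of $d$, set $M_x\doteq\lfloor(1-\varepsilon)(T-1)d(x)\rfloor$. Since $Td_{\min}=L^2/\varepsilon^2$, for large $C_0$ we have
$$M_x\ge(1-2\varepsilon)Td(x)\ge L+1,\qquad K_x\ge\frac{Td(x)}{4L},\qquad K\ge\frac L{4\varepsilon^2}.$$

Let $\mathcal C_M\in\mathcal G$ be the event that $N(x)>M_x$ on the support of $d$. In the steered case we use the counts of the reference walk, and $\mathcal C_M\subseteq\mathcal C$. By (8), a union bound and $1/d_{\min}\le T$, we have $\Pr(\mathcal C_M^c)\le CT^{-3}$. By (S),
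$$\hat Y=\mathbb E[U|\mathcal G]\quad\text{on }\mathcal C_M.\tag{9}$$

Let $Q\doteq\sum_{l\ge0}(P^lr-g)$. Then $\|Q\|_\infty\le C\tau$ and $Q-PQ=r-g$. Also $|d_Lr-g|\le\beta_L\le CT^{-3}$, and
$$\Big\|\sum_{i<L}d_i(x)(P^{L-1-i}r-g)-d_\pi(x)Q\Big\|_\infty\le\sum_{i<L}\beta_i\beta_{L-1-i}+\sum_{l\ge L}\beta_l\le CT^{-3}.$$
Put $\delta_{x,k}\doteq(\xi_{x,k}-P_x)Q$. The vector $\xi_{x,k}-P_x$ annihilates constants, so Lemma 3 yields
$$U=g+\sum_x\frac{d_\pi(x)}{M_x}\sum_{k\le M_x}\delta_{x,k}+R',\qquad\mathbb E[R'^2]\le\frac{C\tau^2\varepsilon^2}T\sum_x\frac{d_\pi(x)^2}{d(x)}.\tag{10}$$

**Steered episode.** Here $\delta_{x,k}$ has variance $\nu(x)$. So the linear term in (10) has variance at most $V(d_\mu)/((1-2\varepsilon)T)$. Note also that $V(d_\mu)\le C\tau^2W$. By (9) and Jensen's inequality,
$$T\,\mathbb E[(\hat Y-g)^2]\le T\,\mathbb E[(U-g)^2]+T\Pr(\mathcal C_M^c)\le V(d_\mu)+C\tau^2W\varepsilon.\tag{11}$$

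**Audit.** Let $Z\doteq G-T\hat Y$. Summing $r-g=Q-PQ$ along the episode gives
$$G-Tg=\sum_x\sum_{k\le N(x)}\delta_{x,k}+Q(X_0)-PQ(X_{T-1}).$$
On $\mathcal C_M$, we therefore have
$$G-TU=\sum_x\sum_{M_x<k\le N(x)}\delta_{x,k}+\sum_x\Big(1-\frac{Td_\pi(x)}{M_x}\Big)\sum_{k\le M_x}\delta_{x,k}-TR'+Q(X_0)-PQ(X_{T-1}).$$

The first sum is a martingale when its terms are ordered by time. Its second moment is at most $C\tau^2\,\mathbb E\sum_x(N(x)-M_x)_+$. This is at most $C\tau^2\varepsilon T$, because $\sum_x(N(x)-M_x)\le2\varepsilon T$ on $\mathcal C_M$.

The second sum has independent centered terms, with coefficients of size at most $4\varepsilon$. Its second moment is at most $C\tau^2\varepsilon^2T$. By (10), the same bound holds for $TR'$. The boundary terms are at most $C\tau$ in size.

By (9), $Z=\mathbb E[G-TU|\mathcal G]$ on $\mathcal C_M$. Off this event, $|Z|\le T$. Hence
$$\mathbb E[Z^2]\le C\tau^2\varepsilon T.\tag{12}$$
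This bound uses only that the audit follows an ergodic chain with rewards in $[0,1]$.

**Combining the branches.** In the following display, $\hat Y$ refers to the steered episode. Using $(u-\eta v)^2\le u^2/(1-\eta)+\eta v^2$ and $\eta\le1/2$,
$$\begin{aligned}\mathbb V(F)\le\mathbb E[(F-Tg)^2]&=\frac{T^2}{1-\eta}\,\mathbb E\big[(\hat Y-g-\eta(b-g))^2\big]+\eta\,\mathbb E\Big[\Big(\frac Z\eta+T(b-g)\Big)^2\Big]\\&\le(1+6\eta)T^2\,\mathbb E[(\hat Y-g)^2]+\frac{2\,\mathbb E[Z^2]}\eta+4\eta T^2(b-g)^2.\end{aligned}\tag{13}$$
Inserting (11) and (12) proves the theorem. ∎

### A.4 Proof of Theorem 3

Inequality (13) does not require ergodicity, and its last term is $o(T)$. We bound the other two terms.

*Steered episode.* The reference walk is ergodic. Define $M_x$ as in A.3, with $\varepsilon=L/\sqrt{T\min d_\mu}$. Then (9) holds, and $\Pr(\mathcal C_M^c)=O(T^{-3})$.

In (6), we have $d_Lr=g+O(\lambda^L)$ and $\mathbb E[R^2]=O(L^4/T^2)=o(1/T)$. The linear term has variance $\sum_x\mathbb V_x(\psi_{L,x})/M_x$. By (4), this equals $(V(d_\mu)+o(1))/T$. Hence $T\,\mathbb E[(\hat Y-g)^2]\le V(d_\mu)+o(1)$.

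*Audit.* Let $\sigma$ be the first time at which $X_t$ lies in a recurrent class of $P$. Then $\Pr(\sigma>L/2)=O(\lambda^L)$, so this event contributes $o(1)$ to $\mathbb E[Z^2]$.

On the complement, condition on $X_0,\dots,X_\sigma$. By Lemma 2, every shuffled walk uses the same cards as the episode. A walk cannot leave a recurrent class, and exactly one used card enters the class when $\sigma>0$. So every shuffled walk first reaches the class at time $\sigma$, at the pair $X_\sigma$.

Thus $\hat Y$ is exactly the audit statistic of the remaining ergodic chain, with horizon $T-\sigma$ and lag $L-\sigma$. The variable $Z$ differs from its counterpart for that chain by at most $\sigma$. By (12), $\mathbb E[Z^2]=O(L\sqrt T)$. Hence $\mathbb E[Z^2]/\eta=O(T^{7/8})$. ∎

### A.5 Proof of Theorem 5

Let $\Pi$ be the transition matrix of the states under $\pi$. Write $\operatorname{sp}(f)\doteq\max f-\min f$. Since $\nu_k=\nu+O(\lambda^k)$, unrolling (2) gives
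$$B_k=ck+h^\nu+\text{const}+O(\lambda^k).\tag{14}$$
This proves the first claim.

Put $u_k\doteq\nu_k+pD_{k-1}$ and $y_k(s)\doteq\mathbb V_{a\sim\pi(\cdot|s)}(\sqrt{u_k(s,a)})$. Then $D_k(s)=\sum_a\pi(a|s)u_k(s,a)-y_k(s)$. Hence
$$B_k-D_k=\sum_{j=1}^k\Pi^{k-j}y_j,\qquad\operatorname{sp}(B_k-D_k)\le\sum_{j=1}^kO(\lambda^{k-j})\|y_j\|_\infty.\tag{15}$$

**A rough lower bound on $D_k$.** Follow $\pi$ from $s$ and collect the amounts $\nu_k(X_0),\nu_{k-1}(X_1),\dots,\nu_1(X_{k-1})$. Stop just before the total would exceed $z$. Let $I_k(s,z)$ be the expected amount collected.

We claim that $I_k(s,z)\le\sqrt{zD_k(s)}$. This is trivial for $k=0$. For the inductive step, condition on $X_0=x$. If $\nu_k(x)>z$, nothing is collected. Otherwise, the expected amount is at most
$$\nu_k(x)+\sqrt{z-\nu_k(x)}\,\big(p\sqrt{D_{k-1}}\big)(x)\le\sqrt{z\,u_k(x)},$$
by the Cauchy–Schwarz and Jensen inequalities. Averaging over the first action proves the claim.

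Without stopping, the total has mean $B_k(s)$, and by geometric mixing it has variance $O(k)$. Its summands are bounded. Taking $z=B_k(s)$ therefore gives $I_k\ge B_k-O(\sqrt k)$. By the claim and (15), $D_k=ck+O(\sqrt k)$.

**Refining the estimate.** We now have $u_k=ck+O(\sqrt k)$ uniformly, so $y_k=O(1)$. By (14) and (15), $\operatorname{sp}(u_k)=O(1)$, and so $y_k=O(1/k)$. A second use of (15) gives $\operatorname{sp}(B_k-D_k)=O(1/k)$.

Consequently, $u_k=c_k+q^\nu+O(1/k)$ for scalars $c_k=ck+O(\sqrt k)$. Expanding the square root gives
$$y_k(s)=\frac{\mathbb V_{a\sim\pi(\cdot|s)}(q^\nu(s,a))}{4ck}+O(k^{-3/2}).$$
Summing in (15) yields $B_k-D_k=\kappa\log k+O(1)$.

**Strict improvement.** Suppose that $\kappa>0$. Let $\pi'$ be the equal mixture of $\pi$ and a policy that maximizes $q^\nu$ over the support of $\pi$. Then $\pi'$ is ergodic. We have $\sum_a\pi(a|s)q^\nu(s,a)=h^\nu(s)+c$, and $d_{\pi'}$ is stationary. Therefore
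$$\sum_xd_{\pi'}(x)\nu(x)-c=\sum_sd_{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)q^\nu(s,a)>0.$$
The derivative of $V$ at $d_\pi$ in the direction $d_{\pi'}-d_\pi$ is the negative of this quantity. Hence $V^*<V(d_\pi)=c$. ∎

### A.6 Proof of Theorem 6

The first claim follows from Theorem 4. For the second, let $\mathcal H$ be the event that $S_t\in\{0,1\}$ and $A_t=\textit{go}$ for all $1\le t\le T-2$.

**Lemma 4.** *For $T\ge3$, every unbiased one-episode method satisfies $\Pr(\mathcal H)\,\mathbb V(F)\ge\alpha^2/4$ in $\mathcal M_\alpha$.*

*Proof.* Modify $\mathcal M_\alpha$ so that *go* switches between $0$ and $1$ with probability $(1-z)/2$. The value of $\pi$ becomes
$$J(z)=\frac\alpha2\sum_{t=1}^{T-1}(1-z^{t-1}).$$
The likelihood ratio with respect to $z=0$ is $\prod_t(1+z\chi_t)$. The product runs over the *go* transitions from $\{0,1\}$, with $\chi_t=-1$ for a switch and $\chi_t=1$ otherwise. It has at most $T-2$ factors, with equality exactly on $\mathcal H$.

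Unbiasedness gives the polynomial identity $\mathbb E[(F-J(0))\prod_t(1+z\chi_t)]=J(z)-J(0)$. Comparing the coefficients of $z^{T-2}$ gives
$$\mathbb E\Big[(F-J(0))\,\mathbf 1_{\mathcal H}\prod_t\chi_t\Big]=-\frac\alpha2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

Now let the behavior policy be Markov. Put $\zeta_1\doteq\mu_1(\textit{back}|0)$. For $t\ge2$, let $\zeta_t$ be the average of $\mu_t(\textit{back}|0)$ and $\mu_t(\textit{back}|1)$. Let $\Lambda\doteq\sum_{t=1}^{T-2}\zeta_t$. Then $\Pr(\mathcal H)\le\alpha\prod_t(1-\zeta_t)\le\alpha e^{-\Lambda}$. By Lemma 4,
$$\mathbb V(F)\ge\alpha e^\Lambda/4.$$

Let $N$ be the number of transitions from $(s_0,\textit{go})$. The expected number of entries into $\{0,1\}$ is $\alpha\,\mathbb E[N]$. It exceeds the expected number of exits by at most one, so $\alpha\,\mathbb E[N]\le1+2\Lambda$. We have $J=\alpha(T-2)/2$, and the Fisher information for $\alpha$ is $\mathbb E[N]/(\alpha(1-\alpha))$. The Cramér–Rao inequality gives
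$$\mathbb V(F)\ge\frac{\alpha^2(1-\alpha)(T-2)^2}{4(1+2\Lambda)}.$$
Use the first bound if $\Lambda\ge2\log T$, and the second otherwise. ∎

### A.7 Proof of Theorem 7

Follow $\pi$ for a pilot phase of $T_0=\lceil T/\log T\rceil$ steps. Let $b$ be the average reward of the pilot. Choose $\mu$ to minimize $V(d_\mu)$ in the empirical MDP, subject to $\mu(a|s)\ge1/\log T$. If some pair is unvisited, or if $\pi$ is not ergodic in the empirical MDP, take $\mu$ uniform.

Run Algorithm 1 from $S_{T_0}$ with horizon $T-T_0$, lag $L=\lceil T^{1/8}\rceil$ and $\eta=T^{-1/4}$. Add the rewards of the pilot to its output. For the finitely many $T$ at which these choices are not admissible, use on-policy Monte Carlo.

By Lemma 1, the conditional mean of the output given the pilot is $\mathbb E_\pi[G\mid\text{pilot}]$. So the method is unbiased in every MDP.

Now suppose that $\pi$ is ergodic. The conditional mean is then the value at time $T_0$ of a martingale with bounded increments. Its variance is $O(T_0)=o(T)$.

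It remains to bound the expected conditional variance. Choose $k$ with $P^k>0$. For every admissible $\mu$, the $k$-step transition matrix is entrywise at least $(\log T)^{-k}P^k$. Hence $\tau$, $1/d_{\min}$, $W$ and $V(d_\mu)$ are all bounded by a power of $\log T$, uniformly in $\mu$. Also $\mathbb E[(b-g)^2]=O(1/T_0)$. By Theorem 2, the expected conditional variance is at most $T\,\mathbb E[V(d_\mu)]+o(T)$.

The transition counts of the pilot have variance $O(T_0)$. By Chebyshev's inequality, outside an event of probability $O(T^{-1/2}\log T)$, the empirical transitions have the same support as $p$ and are within $O(T^{-1/4})$ of it. The exceptional event contributes $o(1)$ to $\mathbb E[V(d_\mu)]$.

Outside that event, the empirical $\omega$ has error $O(T^{-1/4})$, because $\omega$ is smooth near an ergodic chain. By the Markov chain tree theorem, stationary probabilities are ratios of polynomials of bounded degree in the transition probabilities, with nonnegative coefficients. So the empirical $d_\mu$ has relative error $O(T^{-1/4})$, uniformly in $\mu$.

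The empirical objective therefore converges uniformly over the admissible $\mu$. Every fixed positive $\mu$ is eventually admissible, so $\mathbb E[V(d_\mu)]\to V^*$. Theorem 1 gives the matching lower bound. ∎

### A.8 Proof of Theorem 8

Suppose that such a sequence exists. Pass to a subsequence along which $m_T$ converges in both MDPs.

Consider either MDP, and let $m$ be the limit. By (5) and the assumed optimality, $V(m)=V^*$. Take $a_x=1/m(x)$ where $\omega(x)>0$, and $a_x=0$ elsewhere. Then (5) gives
$$\mathbb E[(F-J-\Sigma_a)^2]=o(T).$$
The martingale $\Sigma_a$ has bounded increments, so $\mathbb E[\Sigma_a^4]=O(T^2)$. It follows that $(F-J)^2/T$ is uniformly integrable. Hence, for every $\theta>0$ and in both MDPs,
$$\Pr(|F-J|\ge\theta T)=o(1/T).$$

The two values satisfy $|J_\alpha-J_{\alpha'}|=|\alpha-\alpha'|(T-2)/2$. Take $\theta=|\alpha-\alpha'|/5$. For large $T$, every output is at distance at least $\theta T$ from one of them.

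On $\mathcal H$, the transition from $(s_0,\textit{go})$ occurs exactly once and leads to $0$. So on this event, the likelihood ratio of the two MDPs is $\alpha/\alpha'$. Therefore
$$\Pr\nolimits_\alpha(\mathcal H)\le\Pr\nolimits_\alpha(|F-J_\alpha|\ge\theta T)+\frac\alpha{\alpha'}\Pr\nolimits_{\alpha'}(|F-J_{\alpha'}|\ge\theta T)=o(1/T).$$
But $\mathbb V(F)=O(T)$, so Lemma 4 gives $\Pr_\alpha(\mathcal H)=\Omega(1/T)$. This is a contradiction. ∎
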